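# Maximum Entropy Approximation of Standardized Means: A Short Proof under a Sharp Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Wang (2006) state that the maximum entropy (maxent) density sharing $2K$ moments with a standardized sample mean approximates the density of that mean with uniform error $o(n^{1-K})$. In this paper, we give a short proof that treats all $K$ at once and quotes no limit theorem. We assume that $2K$ moments are finite, that the mean has a bounded density for some sample size, that the maxent density exists, and that an explicit polynomial determined by the cumulants is nonnegative. The last condition follows from a uniform bound used in the original argument. We show that it is also necessary, and that the theorem as printed is false without it. For four moments the condition reads $3\kappa_4\le 8\kappa_3^2$.

## 1 Introduction

The normal approximation to a sample mean can be refined by using moments beyond the second. Let $Y_1,Y_2,\dots$ be iid with mean zero, variance one and cumulants $\kappa_r$, and let $f_n$ be the density of $X_n=n^{-1/2}\sum_{i=1}^nY_i$. The Edgeworth approximation $g_{n,2K}$ multiplies the standard normal density $\phi$ by a polynomial built from the first $2K$ cumulants. The exponential Edgeworth approximation $h_{n,2K}$ of Field and Hampel (1982) corrects $\log\phi$ instead. For $K=2$ it is

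$$h_{n,4}(x)=\phi(x)\exp\left(\frac{\kappa_3(x^3-3x)}{6\sqrt n}+\frac{(\kappa_4-3\kappa_3^2)x^4+6(2\kappa_3^2-\kappa_4)x^2+3\kappa_4-5\kappa_3^2}{24n}\right).\tag{1}$$

The maxent approximation $f^*_{n,2K}$ is also the exponential of a polynomial, with coefficients chosen to reproduce the first $2K$ moments of $X_n$.

The main theorem of Wu and Wang (2006), their Theorem 1, asserts that

$$\sup_x|f_n(x)-f^*_{n,2K}(x)|=o(n^{1-K}).\tag{2}$$

Their argument quotes the Edgeworth theorem and compares $h_{n,2K}$ with $g_{n,2K}$ by multiplying out powers of the exponent, a calculation carried out for $K=2$. It then linearizes the map from moments to coefficients. That step is delicate, because for $K\ge2$ the normal limit lies on the boundary of the parameter space.

We replace the linearization by one observation. For polynomials $P$ and $Q$, the integral

$$\int (P-Q)(e^P-e^Q)\,dx$$

is a linear combination of differences of moments, and its integrand is nonnegative. Discarding everything outside $[0,1]$ shows that close moments force close coefficients. No Hessian, inverse map or normalizing constant appears. The explicit expansion is replaced by one application of Taylor's theorem in the variable $n^{-1/2}$. We also prove the Edgeworth estimate that we use.

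Two qualifications are unavoidable, since the theorem is not true as printed.

First, Wu and Wang assume that the three approximations are defined and integrable. Their proof then uses the boundedness of $h_{n,2K}$ to turn a relative error into an absolute one, which requires a bound uniform in $n$. With that reading, their estimate is contained in our Theorem 1. With integrability for each $n$ only, it fails, as Section 5 shows.

Second, a continuous distribution need not give $X_n$ a bounded density for $n>2K$, or indeed for any $n$. We assume a bounded density for one value of $n$, which (2) itself requires.

Among the distributions satisfying the printed assumptions, our proof thus covers exactly those for which (2) is true. It also needs one moment fewer.

Section 2 discusses earlier work. Section 3 states the results, and Section 4 constructs the comparison function used to prove them. Examples follow in Section 5 and a summary in Section 6. The proofs are in Appendix A.

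## 2 Background

By the maxent approximation $f^*_{n,2K}$ we mean a probability density $e^P$ on $\mathbb R$, with $P$ a polynomial of degree at most $2K$, whose first $2K$ moments are those of $X_n$. When it exists, it is the unique maximizer of entropy under these constraints (Jaynes, 1957). Like Wu and Wang, we assume existence.

For $K=2$, existence is well understood. If $\mu_1=0$, $\mu_2=1$, $\mu_3\ne0$ and $\mu_4>1+\mu_3^2$, then some density $e^P$ with $P$ quartic has the moments $\mu_1,\dots,\mu_4$ (Junk, 1998; see also Section 2 of Wu and Wang, 2006). We use this fact only in the examples.

Harremoës (2005) interprets the Edgeworth expansion as a linear extrapolation of the maxent distribution. Chavez and Kleeman (2016) develop perturbation series for maxent densities near the normal. Summy and Pullin (2018) describe a small packet of mass that a quartic maxent density can carry far from its mean. The possibility of such a packet is why the tails need attention here. Wu and Wang (2011) treat smooth functions of sample means. We have not been able to consult that article, and our comments concern only the 2006 manuscript.

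Several of our ingredients are classical.

- Lemma 1 is the usual Edgeworth theorem, proved by the usual Fourier method (Feller, 1971, Chapter XVI).
- The degree bound in Lemma 2 is implicit in the saddlepoint expansion of Daniels (1954) and appears in general form in Withers and Nadarajah (2010). Working with the logarithmic derivative is the idea of Hampel (1973).
- The integral displayed in the introduction is the symmetrized Kullback-Leibler distance. Barron and Sheu (1991) control coefficients by moments for exponential families on a bounded interval. Lemma 3 is an estimate of that kind on the whole line, and its second step uses the device of Scheffé (1947).
- Dampening an expansion goes back to Wang (1992). Wu and Wang (2006) use a different dampening to restore integrability.

What we add is the combination of these ideas in Lemmas 3 and 4, and the exact condition for (2).

## 3 Asymptotic properties

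Fix an integer $K\ge1$, and write $m=2K$ and $\varepsilon=n^{-1/2}$, so that $n^{1-K}=\varepsilon^{m-2}$. Throughout we assume:

**(A)** $EY_1=0$, $EY_1^2=1$, $EY_1^{m}<\infty$, and $X_{n_0}$ has a bounded density for some $n_0$.

Positive constants $c$ and $C$ may change from line to line, but do not depend on $n$ or $\varepsilon$.

With $\hat u(t)=\int e^{itx}u(x)\,dx$, define functions $G_j$ by

$$M(t,\varepsilon)=\exp\left(\sum_{r=2}^m\frac{\kappa_r}{r!}\varepsilon^{r-2}(it)^r\right)=\sum_{j\ge0}\varepsilon^j\hat G_j(t).\tag{3}$$

Then $G_0=\phi$, and each $G_j$ is a real polynomial times $\phi$. The formal series $G=\sum_j\varepsilon^jG_j$ therefore has a formal logarithm $\sum_j\varepsilon^jL_j$ with polynomial coefficients, where $L_0=\log\phi$. The Edgeworth and exponential Edgeworth approximations are the truncations

$$g=g_{n,2K}=\sum_{j=0}^{m-2}\varepsilon^jG_j,\qquad h=h_{n,2K}=\exp\left(\sum_{j=0}^{m-2}\varepsilon^jL_j\right).$$

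We need one fact about each of them.

**Lemma 1.** *For $n\ge2n_0$, $X_n$ has a continuous bounded density $f_n$, whose moments of orders $0,\dots,m$ equal those of $g$. As $n\to\infty$,*

$$\sup_x|f_n(x)-g(x)|+\sup_x\left|\int_{-\infty}^x(f_n-g)\right|=o(\varepsilon^{m-2}).$$

**Lemma 2.** *The polynomial $L_j$ has degree at most $j+2$, and $L_j(-x)=(-1)^jL_j(x)$.*

Let $\ell_j$ be the coefficient of $x^{j+2}$ in $L_j$, and put

$$I(y)=-\sum_{j=0}^{m-2}\ell_jy^{j+2}=\frac{y^2}{2}+\text{higher powers of }y.$$

By Lemma 2, every other monomial in $\log h$ has the form $\varepsilon^jx^k=\varepsilon^{j-k}(\varepsilon x)^k$ with $k\le j\le m-2$. Hence

$$\left|\log h(x)+\varepsilon^{-2}I(\varepsilon x)\right|\le C\left(1+(\varepsilon x)^m\right),\qquad x\in\mathbb R,\quad 0<\varepsilon\le1.\tag{4}$$

The next lemma is the main step. For a polynomial $R$, let $\|R\|$ be the sum of the absolute values of its coefficients.

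**Lemma 3.** *Let $p=e^P$ and $q=e^Q$ be integrable, where $P$ and $Q$ are real polynomials of degree at most $m$. Suppose that $\|Q\|\le A$, that $q(x)\le Ae^{-|x|/A}$ for all $x$, and that*

$$\left|\int x^k(p-q)\,dx\right|\le\eta,\qquad k=0,\dots,m.$$

*There are $\eta_0,C>0$, depending only on $A$ and $m$, such that $\eta\le\eta_0$ implies*

$$\sup|p-q|+\int|p-q|\le C\eta.$$

The lemma asks for a tail bound on $q$ only. We can therefore take $p$ to be the maxent density without knowing anything about its tails.

In the following theorems, $n$ tends to infinity through any infinite set of sample sizes for which $f^*_{n,2K}$ exists.

**Theorem 1.** *Assume (A), and suppose that $I(y)\ge0$ for all real $y$. Then*

$$\sup_x|f_n(x)-f^*_{n,2K}(x)|=o(n^{1-K}).$$

*The condition on $I$ holds, in particular, if either $\sup_xh_{n,2K}(x)$ or $\int h_{n,2K}$ stays bounded as $n\to\infty$.*

The same proof covers the distribution functions $F_n$ and $F^*_{n,2K}$ of these densities, which are the subject of Theorem 2 of Wu and Wang.

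**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\sup_x|F_n(x)-F^*_{n,2K}(x)|=o(n^{1-K}).$$

Finally, the condition in Theorem 1 cannot be weakened.

**Theorem 3.** *Assume (A), and suppose that $I(y)<0$ for some real $y$. Then*

$$\liminf_{n\to\infty}\ n^{K-1}\sup_x|f_n(x)-f^*_{n,2K}(x)|>0.$$

## 4 Dampening adjustment

To apply Lemma 3 we need an exponential polynomial $q$ that is close to $g$ and has uniformly small tails. The function $h$ itself need not have such tails. If $I$ vanishes at some $y\neq0$, then (4) shows that $h(y\sqrt n)$ stays away from zero. We therefore add a term just beyond the order of the approximation, and set

$$q(x)=h(x)\exp\left(-\varepsilon^{m-1}x^m\right).\tag{5}$$

By Lemma 2, $\log q$ is a polynomial in $x$ of degree at most $m$, with coefficients bounded for $0\le\varepsilon\le1$.

**Lemma 4.** *If $I\ge0$ on $\mathbb R$, then for all sufficiently small $\varepsilon$ and all $x$,*

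$$q(x)\le Ce^{-c|x|}\qquad\text{and}\qquad|q(x)-g(x)|\le C\varepsilon^{m-1}e^{-c|x|}.$$

The function $q$ serves only for comparison and need not integrate to one. The maxent density is not modified.

## 5 Examples

Take $K=2$. The terms of highest degree in (1) give

$$I(y)=y^2\left(\frac12-\frac{\kappa_3}{6}y+\frac{3\kappa_3^2-\kappa_4}{24}y^2\right).$$

The factor in parentheses has discriminant $(3\kappa_4-8\kappa_3^2)/36$. Hence $I\ge0$ if and only if

$$3\kappa_4\le8\kappa_3^2.\tag{6}$$

If $Y_1$ has a density and $\kappa_3\ne0$, the moments of $X_n$ satisfy $\mu_3\neq0$ and $\mu_4>1+\mu_3^2$. The maxent density then exists for every $n$, by the fact quoted in Section 2.

Our first example is a standardized gamma variable with shape $\alpha$. It satisfies (A), and $\kappa_3=2/\sqrt\alpha$ and $\kappa_4=6/\alpha$. Thus (6) holds, and Theorems 1 and 2 apply. This covers the exponential and chi-squared experiments of Wu and Wang.

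For the second example, let $W$ be standard exponential and $Z$ an independent standard normal variable, and put

$$Y_1=\frac{W-1+\sqrt{v-1}\,Z}{\sqrt v},\qquad v\ge1.$$

This variable has a bounded density and moments of all orders, with $\kappa_3=2v^{-3/2}$ and $\kappa_4=6v^{-2}$. Thus $\kappa_4/\kappa_3^2=3v/2$, and (2) holds exactly when $v\le16/9$. On the other hand, (1) is bounded and integrable for each $n$ whenever $v<2$.

For $16/9<v<2$, every printed assumption of Theorem 1 of Wu and Wang is therefore satisfied, yet by Theorem 3 the error is not $o(n^{-1})$.

## 6 Conclusion

Under (A), and provided that it exists, the maxent density has uniform error $o(n^{1-K})$ if and only if the polynomial $I$ is nonnegative. Sufficiency rests on two facts. A dampened exponential Edgeworth approximation has nearly the right moments, and any exponential polynomial of degree at most $2K$ with nearly the same moments is uniformly close to it.

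## Appendix A

**Proof of Lemma 1.** Let $\psi$ be the characteristic function of $Y_1$. By (A) and Plancherel's theorem, $|\psi|^{2n_0}$ is integrable. So for $n\ge2n_0$ the density $f_n$ exists and is continuous and bounded. Near zero,

$$\log\psi(s)=\sum_{r=2}^m\frac{\kappa_r}{r!}(is)^r+s^m\rho(s),\qquad\rho(s)\to0\ \text{ as }s\to0.$$

Choose $a>0$ so that, for $|s|\le a$, $\rho$ is bounded and both $\log\psi(s)$ and the sum have real part at most $-s^2/4$.

Let $|\varepsilon t|\le a$. Since $|e^z-e^w|\le|z-w|\max(|e^z|,|e^w|)$,

$$|\psi(\varepsilon t)^n-M(t,\varepsilon)|\le\varepsilon^{m-2}t^m|\rho(\varepsilon t)|e^{-t^2/4}.$$

Next, $\hat g$ is the Taylor polynomial of $M$ in $\varepsilon$ of degree $m-2$. For $k\ge1$, the $k$th $\varepsilon$-derivative of the exponent in (3) is divisible by $t^{k+2}$. So $\partial_\varepsilon^{m-1}M$ is $t^{m+1}M$ times a polynomial in $(t,\varepsilon)$. As $|M(t,\tau)|\le e^{-t^2/4}$ for $0\le\tau\le\varepsilon$, Taylor's theorem and the last display show that $\Delta(t)=\psi(\varepsilon t)^n-\hat g(t)$ satisfies

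$$|\Delta(t)|\le C\varepsilon^{m-2}\left(|\rho(\varepsilon t)|+|\varepsilon t|\right)t^me^{-t^2/8},\qquad|\varepsilon t|\le a.\tag{7}$$

For fixed $n$ this is $o(t^m)$ as $t\to0$, so the moments agree up to order $m$.

Since $\psi^{n_0}$ is the characteristic function of a density, $b=\sup_{|s|\ge a}|\psi(s)|<1$. Thus

$$\int_{|\varepsilon t|>a}|\Delta|\le\varepsilon^{-1}b^{n-2n_0}\int|\psi|^{2n_0}+\int_{|\varepsilon t|>a}|\hat g|=O(e^{-cn}).$$

Together with dominated convergence in (7), this gives $\int(1+|t|^{-1})|\Delta(t)|\,dt=o(\varepsilon^{m-2})$. By Fourier inversion, this integral bounds both $|f_n-g|$ and the absolute value of the integral of $f_n-g$ over any interval. ∎

**Proof of Lemma 2.** The parity follows from $M(-t,-\varepsilon)=M(t,\varepsilon)$. Write $D=d/dx$. Differentiating (3) in $t$ and inverting each coefficient gives the formal identity

$$xG=\sum_{r=1}^{m-1}\frac{\kappa_{r+1}}{r!}\varepsilon^{r-1}(-D)^rG.$$

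Put $U=-D\log G=-\sum_j\varepsilon^jL_j'$. Since $-D(Gu)=G\,(U-D)u$ for any $u$, division by $G$ yields

$$U=x-\sum_{r=2}^{m-1}\frac{\kappa_{r+1}}{r!}\varepsilon^{r-1}(U-D)^r1.$$

Thus $L_0'=-x$. For $j\ge1$, the $r$th summand contributes to $L_j'$ products of at most $r$ factors, each an $L_i'$ or a derivative of one, whose indices $i$ sum to $j-r+1<j$. If $\deg L_i'\le i+1$ for $i<j$, each product has degree at most $(j-r+1)+r=j+1$. The lemma follows by induction. ∎

**Proof of Lemma 3.** Being integrable, $e^P$ has all moments and vanishes at infinity. Let $R=P-Q$. For real $r$ we have $r(e^r-1)\ge r^2/(1+|r|)\ge0$. On $[0,1]$ we have $q\ge e^{-A}$ and $|R|\le\|R\|$. Therefore

$$\eta\|R\|\ \ge\ \int R\,(p-q)\ =\ \int qR\,(e^R-1)\ \ge\ \frac{e^{-A}}{1+\|R\|}\int_0^1R^2\ \ge\ \frac{c\|R\|^2}{1+\|R\|},$$

where the last step uses the equivalence of norms on polynomials of degree at most $m$. For $\eta\le c/2$, this gives $\|R\|\le2\eta/c\le1$.

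From $p=qe^R\ge q(1+R)$ we get $|p-q|\le(p-q)+2q|R|$. The weight $w=1+x^m$ dominates $|x|^k$ for $0\le k\le m$, so

$$\int w|p-q|\ \le\ \int w(p-q)+2\|R\|\int w^2q\ \le\ C\eta.$$

Finally, $(p-q)'=P'(p-q)+R'q$, with $|P'|\le m(A+1)w$ and $|R'|\le m\|R\|w$. Hence

$$\sup|p-q|\le\int|(p-q)'|\le C\eta.\qquad∎$$

**Proof of Lemma 4.** Regard $\varepsilon$ as a continuous variable and put $y=\varepsilon x$. By (4) and (5), for small $\varepsilon>0$,

$$\log q(x)\le C-\frac{I(y)}{\varepsilon^2}-\frac{y^m}{2\varepsilon}.$$

Both subtracted terms are nonnegative. Choose $d>0$ with $I(y)\ge y^2/4$ for $|y|\le d$. If $|y|\le d$, the first of them is at least $x^2/4\ge|x|-1$. If $|y|>d$, the second is at least $d^{m-1}|x|/2$. So $q\le Ce^{-c|x|}$ uniformly for $\varepsilon$ in some interval $[0,\varepsilon_0]$, with $q=\phi$ at $\varepsilon=0$.

Now $\log q$ is a polynomial in $(x,\varepsilon)$ that agrees with $\log G$ through order $\varepsilon^{m-2}$. Hence $g$ is the Taylor polynomial of $q$ in $\varepsilon$ of degree $m-2$, and $\partial_\varepsilon^{m-1}q$ is $q$ times a polynomial in $(x,\varepsilon)$. Taylor's theorem gives the second bound, with a smaller $c$. ∎

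**Proof of Theorems 1 and 2.** By Lemma 1, $p=f^*_{n,2K}$ has the same moments as $g$ up to order $m$. By Lemma 4, these differ from the moments of $q$ by $O(\varepsilon^{m-1})$, and Lemma 3 applies with $A$ independent of $n$. Adding the bounds on $p-q$ and $q-g$ gives

$$\sup|p-g|+\int|p-g|=O(\varepsilon^{m-1}).$$

Both estimates now follow from Lemma 1.

For the last sentence of Theorem 1, suppose that $I$ is negative somewhere. Then (4) gives $h\ge e^{cn}$ on an interval of length $c\sqrt n$ for large $n$, so both $\sup h$ and $\int h$ tend to infinity. ∎

**Proof of Theorem 3.** Suppose instead that (2) holds along a subsequence. By Lemma 1, $p=f^*_{n,2K}$ then equals $g+o(\varepsilon^{m-2})$ uniformly. In particular, $p$ is bounded uniformly along the subsequence.

On $[0,1]$, Taylor's theorem gives $h=g+O(\varepsilon^{m-1})$, and $h$ is bounded away from zero. So $S=\log p-\log h$ is $o(\varepsilon^{m-2})$ uniformly on $[0,1]$. Since $S$ is a polynomial of degree at most $m$, we get $\|S\|=o(\varepsilon^{m-2})$, and hence $\varepsilon^2S(y/\varepsilon)\to0$. By (4),

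$$\varepsilon^2\log p(y/\varepsilon)\to-I(y)>0,$$

which contradicts the uniform bound on $p$. ∎

## Appendix B

We check that the general definition of $h_{n,2K}$ gives (1) when $K=2$. In terms of the Hermite polynomials $H_r$, defined by $(-D)^r\phi=H_r\phi$, equation (3) gives

$$\frac{G_1}{\phi}=\frac{\kappa_3}{6}H_3,\qquad\frac{G_2}{\phi}=\frac{\kappa_4}{24}H_4+\frac{\kappa_3^2}{72}H_6.$$

Therefore

$$L_1=\frac{\kappa_3}{6}H_3,\qquad L_2=\frac{\kappa_4}{24}H_4+\frac{\kappa_3^2}{72}\left(H_6-H_3^2\right).$$

Substituting $H_3=x^3-3x$, $H_4=x^4-6x^2+3$ and $H_6-H_3^2=-9x^4+36x^2-15$ yields (1), which is Equation (3) of Wu and Wang (2006).
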